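# Necessary and Sufficient Conditions for Marginalization in Mixed Chain Graph Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine exactly when variables can be integrated out of a chain graph model with discrete and continuous variables. Given a chain graph $\mathcal G$ and any chain graph $\mathcal H$ on a subset of its vertices, one graphical condition characterizes when all marginal distributions are Markovian with respect to $\mathcal H$. Together with a second condition, it characterizes when they all belong to the parametric model of $\mathcal H$. The result covers conditional Gaussian regressions, their homogeneous version, and discrete regressions with polynomial covariate effects. It replaces the marginalization theorem of Johnson and Hoeting by an equivalence, and extends Frydenberg's characterization of model collapsibility from undirected graphs to all chain graphs. Every set of variables is shown to lie in a unique smallest collapsible set, which can be found in polynomial time. We also obtain a converse to the Johnson–Hoeting result on preservative random effects models.

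*Key words and phrases:* chain graph, collapsibility, conditional Gaussian regression, latent variables, marginalization, random effects

## 1 Introduction

A chain graph model describes a multivariate distribution as a sequence of regressions. Each regression has a group of joint responses, and the graph records which interactions may appear in it. When both discrete and continuous variables are present, the standard choice is the conditional Gaussian (CG) regression of Lauritzen and Wermuth (1989), which includes linear and logistic regression. Frydenberg (1990a) and Lauritzen (1996) develop the Markov properties of these models.

Often only a subset $A$ of the variables is observed or is of interest. One would then like to use the model of the subgraph $\mathcal G_A$. This can go wrong in two ways. The marginal distribution may violate a conditional independence shown by $\mathcal G_A$. It may also satisfy all of these independencies while its regressions lose their parametric form. A logistic regression with a normal random intercept, for instance, is in general no longer logistic once the intercept is integrated out.

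Johnson and Hoeting (2003) considered the first problem in their study of random effects graphical models. Their Theorem 3.1 states that the marginal distribution is Markovian with respect to $\mathcal G_A$ if the removed vertices form a *chain simplicial collection*. The condition is offered only as a sufficient one, and as printed it needs a correction (Section 5.2). The independence structure of marginal distributions is now well understood (Sadeghi, 2016). The second problem was solved for undirected graphs by Frydenberg (1990b). To our knowledge it has remained open for chain graphs.

We solve both problems with one construction. A vertex is added to the graph for the normalizing constant of each regression, and is treated as a latent variable. It counts as discrete when the regression has a discrete response. The criterion is then read from the connected sets of latent vertices, one block of responses at a time. The main result, Theorem 5.1, allows any chain graph on $A$ in place of $\mathcal G_A$.

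The main difficulty is necessity. Latent variables contribute integrals with no closed form, and the normalizing constants contribute similar integrals with the opposite sign on the log scale. One must show that these do not cancel throughout the model. We do so by restoring the latent variables one at a time and comparing coefficients in a formal power series. Pairwise interactions alone turn out to witness every failure.

## 2 Preliminaries and notation

This section fixes the terminology, states the two known results on Markov properties that we use, and defines the models.

### 2.1 Notation

Let $\mathcal G=(V,E)$ be a finite simple graph whose edges are lines or arrows. A path is *semi-directed* if it follows each of its arrows forward. It may consist of lines only. We assume that $\mathcal G$ is a *chain graph*, meaning that no semi-directed cycle contains an arrow. Deleting the arrows leaves the *chain components*. The parents and children of a set, excluding the set itself, are denoted by $pa(\cdot)$ and $ch(\cdot)$.

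For $B\subseteq V$, the set $an(B)$ consists of $B$ and all vertices with a semi-directed path to $B$. It is a union of chain components. The *moral graph* $\mathcal G^m$ is obtained by joining all parents of each chain component and dropping directions. A *dependence chain* is an ordered partition of the vertices into blocks such that lines lie within blocks and arrows point from earlier to later blocks.

The vertices are marked as discrete or continuous, $V=\Delta\cup\Gamma$. A discrete variable has finitely many levels, at least two, and a continuous variable is real valued. The marginal distribution of $X_A$ under $P$ is $P_A$.

### 2.2 Markov properties

We call $P$ *$\mathcal G$ Markovian* if $X_I\perp X_J\mid X_S$ whenever $I,J,S$ are disjoint and $S$ separates $I$ from $J$ in $(\mathcal G_{an(I\cup J\cup S)})^m$.

**Theorem 2.1.**

(i) (Frydenberg, 1990a; Lauritzen, 1996, Section 3.2.) *Let $\sigma_1,\dots,\sigma_k$ be a dependence chain of a chain graph, and put $A_i=\sigma_1\cup\dots\cup\sigma_i$. A distribution with a positive density is Markovian if and only if $X_s\perp X_v\mid X_{A_i\setminus\{s,v\}}$ for every $i$ and all distinct non-adjacent $s\in\sigma_i$, $v\in A_i$.*

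(ii) (Studený and Bouckaert, 1998.) *Every chain graph has a strictly positive discrete distribution whose conditional independencies are exactly those given by the separation criterion above.*

### 2.3 Regression chain models

A *term* is a function $h(x_d)\,m(x_c)$. Here $d\subseteq\Delta$, the function $h$ is arbitrary, and $m$ is a monomial containing exactly the variables in $c\subseteq\Gamma$. The *support* of the term is $d\cup c$. Fix an integer $M\ge2$ and one of the following three rules for calling a term *admissible* for a response set $S$.

- **Homogeneous CG:** $\deg m\le1$, or $\deg m=2$ and $d=\emptyset$.
- **CG:** $\deg m\le2$.
- **DR:** $\deg m\le2$, or else $c\cap S=\emptyset$ and $m$ is either a product of distinct variables or a power $x_\gamma^j$ with $j\le M$.

A *regression* of $X_S$ on $X_T$ is a conditional density $\exp\{Q(x_S,x_T)\}/Z(x_T)$, where $Q$ is a finite sum of terms admissible for $S$. The model $\mathcal M(\mathcal G)$ consists of all products of regressions

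$$p(x)=\prod_\tau \frac{\exp\{Q_\tau(x_\tau,x_{pa(\tau)})\}}{Z_\tau(x_{pa(\tau)})} \tag{1}$$

over the chain components, subject to the following *support rule*: the support $J$ of each term of $Q_\tau$ meets $\tau$, and each vertex of $J\cap\tau$ is adjacent to all other vertices of $J$. By Theorem 2.1(i), these distributions are $\mathcal G$ Markovian.

The first two rules give the models of Lauritzen and Wermuth (1989). The third extends the discrete regression (DR) model of Johnson and Hoeting (2003) to arbitrary chain graphs. All results in Sections 3–5 hold for each of the three rules.

## 3 Latent clusters in chain graph models

In this section we introduce the graphical construction and derive a sufficient condition for a conditional distribution to be a regression.

A model is *collapsible* onto $A$ if its marginal distributions form the model of the subgraph on $A$. Asmussen and Edwards (1983) characterized this property for contingency tables. Frydenberg (1990b) treated undirected mixed models. There, each connected component of $V\setminus A$ must have a complete boundary, and must either be continuous or have a discrete boundary. Wang et al. (2011) found the smallest collapsible set containing given variables in that setting. Didelez and Edwards (2004) studied collapsibility of a single conditional model, a line of work continued by Liu and Guo (2013) and Xie et al. (2025). For directed acyclic graph models defined by conditional independence, see Xie and Geng (2009) and Heng et al. (2026).

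For chain graphs, Sadeghi (2016) constructs graphs that represent all marginal independencies, and Meek and Sadeghi (2026) characterize equivalence in a broad class of such graphs. Independence structure cannot decide the parametric question, since Markov equivalent graphs can behave differently (Example 5.1). The following construction keeps the missing information. Giving a normalizing constant its own vertex is familiar from factor graphs (Frey, 2003). What matters here is how that vertex is marked.

**Definition 3.1** (latent cluster). For $B\subseteq V$, form an undirected graph $\mathcal G^+(B)$ as follows. Start with $\mathcal G_{an(B)}$ and drop directions. For each chain component $\tau\subseteq an(B)$, add a vertex $z_\tau$ joined to the vertices of $pa(\tau)$. Mark $z_\tau$ as discrete if $\tau\cap\Delta\ne\emptyset$, and as continuous otherwise.

A *cluster* of $B$ is a connected component $K$ of the graph obtained by deleting $B$ from $\mathcal G^+(B)$. Its *boundary* $\partial K\subseteq B$ is its set of neighbors in $\mathcal G^+(B)$. A cluster is *Gaussian* if all its vertices, including the added ones, are continuous.

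No two added vertices are adjacent. A cluster that contains no vertex of $V$ is therefore a single $z_\tau$ with $pa(\tau)\subseteq B$.

**Definition 3.2** (links and regular sets). Distinct $u,v\in B$ are *linked in $B$* if they are adjacent in $\mathcal G$ or lie on the boundary of a common cluster. Vertices $s,y\in B$, possibly equal, are *nonlinearly linked in $B$* if they lie on the boundary of a common non-Gaussian cluster. A set $S\subseteq B$ is *regular in $B$* if every cluster whose boundary meets $S$ is Gaussian or has its boundary in $\Delta$.

Thus $S$ is regular exactly when no $s\in S$ is nonlinearly linked to a continuous vertex. A step through $z_\tau$ corresponds to an edge between two parents of $\tau$ in the moral graph. Hence $u$ and $v$ are unlinked in $B$ exactly when $B\setminus\{u,v\}$ separates them in $(\mathcal G_{an(B)})^m$.

**Proposition 3.1.** *If $S$ is regular in $B$, then for every $P\in\mathcal M(\mathcal G)$ the conditional distribution of $X_S$ given $X_{B\setminus S}$ is a regression.*

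*Proof.* The factors of (1) with $\tau\not\subseteq an(B)$ integrate to one, in reverse order, so we discard them.

If the support of a term of $Q_\tau$ meets a cluster $K$, then it lies in $K\cup\partial K$. Indeed, any two of its vertices are adjacent or are both neighbors of $z_\tau$. Let $Q_K$ be the sum of the terms meeting $K$, and let $Q_0$ be the sum of those supported in $B$. Almost everywhere,

$$p(x_B)=e^{Q_0(x_B)}\prod_K f_K(x_{\partial K}),\qquad f_K=\int e^{Q_K}\prod_{z_\tau\in K}Z_\tau^{-1}\,dx_{K\cap V}, \tag{2}$$

where integration includes summation over discrete variables. Factors not involving $x_S$ can be absorbed into the normalizing constant. It remains to show that the logarithms of the other factors are sums of terms admissible for $S$.

If $\partial K\subseteq\Delta$, then $\log f_K$ is a term of degree zero.

Suppose that $K$ is Gaussian. If $z_\tau\in K$, then $\tau\subseteq\Gamma$. Every term of $Q_\tau$ then contains a continuous response, and so has degree at most two. Gaussian integration shows that $\log Z_\tau$ has degree at most two in the continuous variables. Now take any term of $Q_K$, say from $Q_\tau$. Either it contains a vertex of $K\cap\tau$, which is a continuous response, or it contains a vertex of $K\cap pa(\tau)$, in which case $z_\tau\in K$. In both cases its degree is at most two.

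It follows that $f_K$ is a Gaussian integral, and $\log f_K$ has degree at most two. In the homogeneous case the second-order coefficients are free of the discrete variables at each of these steps.

Finally, a term of $Q_0$ could fail to be admissible for $S$ only under the DR rule, and only if its degree exceeds two. Suppose such a term comes from $Q_\tau$. Its set $c$ of continuous variables lies in $pa(\tau)\cap B$, and its support meets $\tau$ in a discrete vertex. The cluster of $z_\tau$ is then non-Gaussian and has $c$ in its boundary. Regularity gives $c\cap S=\emptyset$, so the term is admissible. □

## 4 Pairwise interaction model

We now prove the converse of Proposition 3.1. It is enough to work in a small submodel, a chain graph version of the pairwise mixed models of Lee and Hastie (2015).

### 4.1 Model formulation

Suppose first that all discrete variables take the values $\pm1$. Under the *base distribution* the variables are independent, with $X_\gamma\sim N(\mu_\gamma,t_\gamma)$ for $\gamma\in\Gamma$ and $\Pr(X_\delta=-1)=\pi_\delta$ for $\delta\in\Delta$. Here $t_\gamma>0$ and $0<\pi_\delta<1$. Write $E_C$ for integration over $x_C$ under this distribution.

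Give each edge $uv$ a coefficient $\theta_{uv}$. Let $U_\tau$ be the sum of $\theta_{uv}x_ux_v$ over the lines in $\tau$ and the arrows into $\tau$. Throughout this section, put

$$Z_\tau=E_\tau e^{U_\tau},\qquad L=\prod_\tau \frac{e^{U_\tau}}{Z_\tau},\qquad L_B=E_{V\setminus B}L,\qquad F_B=\log L_B. \tag{3}$$

For small $\theta$, the function $L$ is a density relative to the base distribution. These distributions form the *pairwise model* $\mathcal M_0(\mathcal G)$, which is contained in $\mathcal M(\mathcal G)$ under all three rules.

If a discrete variable has more levels, divide them into two nonempty groups labeled $\pm1$, and choose the level uniformly within its group. This changes each marginal log density only by functions of single discrete variables. The resulting distribution still lies in $\mathcal M(\mathcal G)$, and none of the interactions studied below is affected. We therefore use binary notation throughout the section.

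We replace each function in (3) by its formal Taylor series at $\theta=0$. No convergence is needed. Let $\mathcal R$ be the ring of formal power series in $\theta$ whose coefficients are real polynomials in the $x_\gamma,\mu_\gamma,t_\gamma$ and $\pi_\delta$. It is an integral domain. By a *series* we mean an element of $\mathcal R$ for each *cell* $x_\Delta\in\{\pm1\}^\Delta$. Lemma A.1 shows that the Taylor series are obtained by carrying out (3) formally. As the coefficients are polynomials, we may also substitute $t_\gamma=0$ or $\pi_\delta\in\{0,1\}$ in an identity.

Define commuting operators

$$D_vf=\partial f/\partial x_v\quad(v\in\Gamma),\qquad D_vf=f|_{x_v=-1}-f|_{x_v=1}\quad(v\in\Delta).$$

For $y\in\Gamma$, a series $f$ has *bounded degree in $x_y$* if $D_y^Nf=0$ for some $N$.

**Lemma 4.1.**

(i) *If $s\in B$ and $y\in B\cap\Gamma$ are not nonlinearly linked in $B$, then $D_yD_sF_B$ is free of $x$. If $\tau\subseteq\Gamma$, then $D_yD_s\log Z_\tau$ is free of $x$ for all $s\in V$ and $y\in\Gamma$.*

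(ii) *If $D_uD_vF_B$ vanishes in one cell, then it vanishes in every cell.*

*Proof.* As in (2), $F_B$ is the sum of the edge terms within $B$ and one function of $x_{\partial K}$ for each cluster $K$. For a Gaussian cluster, this function is a polynomial of total degree at most two in all boundary variables, with the discrete ones treated as real numbers. The same holds for $\log Z_\tau$ when $\tau\subseteq\Gamma$. The operator $D_yD_s$ sends such polynomials to constants. By hypothesis it annihilates the contributions of the other clusters. This proves (i).

For $\delta\in B\cap\Delta$, the series $F_B$ is unchanged if we replace $x_\delta$ by $-x_\delta$, replace $\pi_\delta$ by $1-\pi_\delta$, and change the signs of the coefficients of all edges at $\delta$. This change of parameters is an automorphism of $\mathcal R$, which gives (ii). □

The next lemma restores one latent variable. It rests on two formulas. Let $h=O(\theta)$ be a series free of the base parameters of a vertex $q$. Then

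$$\log E_qe^h=h|_{x_q=1}+\log\{1+\pi_q(e^{D_qh}-1)\}\qquad(q\in\Delta), \tag{4}$$

$$\log E_qe^h=\Big[h+\frac{t_q}{2}\{D_q^2h+(D_qh)^2\}\Big]_{x_q=\mu_q}+O(t_q^2)\qquad(q\in\Gamma). \tag{5}$$

The first is immediate. The second follows from $E_qf=f(\mu_q)+\tfrac12t_qf''(\mu_q)+O(t_q^2)$ for polynomials $f$.

**Lemma 4.2.** *Let $\tau\subseteq an(B)$ be a chain component with $pa(\tau)\subseteq B$, and let $q\in\tau\setminus B$. Put*

$$B'=B\cup\{q\},\qquad g=F_{B'}+\log Z_\tau,\qquad w=D_qg=D_qF_{B'}.$$

(i) *The cluster $K_q$ of $B$ containing $q$ is the union of $\{q\}$ and the clusters of $B'$ that have $q$ on their boundary. Every vertex of $\partial K_q$ is linked to $q$ in $B'$. All other clusters of $B$ are clusters of $B'$, with the same boundaries.*

(ii) *The series $g$ is free of the base parameters of $q$, and $F_B+\log Z_\tau=\log E_qe^g$.*

(iii) *Let $\mathcal D$ be a product of operators $D_v$, $v\in B$, such that $\mathcal D(F_B+\log Z_\tau)=0$. Then $\mathcal Dg=0$. If $q\in\Delta$, then $\mathcal D\{(e^w-1)^k\}=0$ for all $k\ge1$. If $q\in\Gamma$, then $\mathcal D(D_qw+w^2)=0$.*

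*Proof.* Part (i) holds because $\mathcal G^+(B')=\mathcal G^+(B)$.

The base parameters of $q$ enter $L$ only through $Z_\tau$. This factor depends on $x$ only through $x_{pa(\tau)}$, so it can be taken outside both $E_{V\setminus B'}$ and $E_q$. This proves (ii).

For (iii), apply (4) or (5) with $h=g$. In the discrete case, set $\pi_q=0$ and $\pi_q=1$ to get $\mathcal Dg=0$, and then take the coefficient of $\pi_q^k$. In the continuous case, take the coefficients of $t_q^0$ and $t_q^1$. □

Such $\tau$ and $q$ exist whenever $an(B)\ne B$: take an earliest chain component of $an(B)$ that is not contained in $B$.

### 4.2 Dependence in the marginal model

Completeness of separation is known for discrete and for Gaussian distributions (Studený and Bouckaert, 1998; Peña, 2011). We need a version for the mixed pairwise model. We begin with two parents of the same component.

**Lemma 4.3.** *If distinct $u,v\in B$ are parents of a chain component $\tau\subseteq an(B)$, then $D_uD_vF_B\ne0$.*

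*Proof.* Choose arrows $u\to a$ and $v\to b$ into $\tau$, and a path $T_0$ from $a$ to $b$ in $\tau$. We allow $a=b$. If $T_0$ meets $B$, let $T=T_0$. Otherwise, obtain $T$ by attaching a shortest semi-directed path from $T_0$ to $B$, and call its last vertex $o$. In both cases $T$ is a tree containing neither $u$ nor $v$.

Set all edge coefficients to zero except those of $T$ and of the two chosen arrows. Give every base variable mean zero and variance one. Let $\bar E$ and $\operatorname{Cov}$ refer to the model with only the edges of $T$. With $\ell=\theta_{ua}x_ux_a+\theta_{vb}x_vx_b$, and with $x_u,x_v$ held fixed,

$$F_B=F_B|_{\theta_{ua}=\theta_{vb}=0}+\log\bar E(e^\ell\mid x_{B\cap T})-\log\bar E(e^\ell).$$

If $D_uD_vF_B=0$, the coefficient of $\theta_{ua}\theta_{vb}$ gives

$$\operatorname{Cov}(X_a,X_b\mid x_{B\cap T})=\operatorname{Cov}(X_a,X_b). \tag{6}$$

Suppose the path in $T$ from $c$ to $d$ is semi-directed, and let $\Theta_{cd}$ be the product of its edge coefficients. We claim that

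$$\bar E(X_c\mid x_d)-\bar E(X_c)=\Theta_{cd}\{x_d+O(\theta)\}. \tag{7}$$

This is clear for $c=d$. Otherwise, the left side vanishes when any coefficient on the path is zero, so it is divisible by $\Theta_{cd}$. To find the coefficient of $\Theta_{cd}$, set the coefficients off the path to zero and discard the squares of those on it. Each $e^{U_\tau}$ becomes a product of factors $1+\theta_{jk}x_jx_k$.

A nonempty set of path edges has at least two vertices of degree one. Each undirected piece of the path receives at most one arrow, so its normalizing constant integrates over all but at most one of the vertices involved. Since the base means are zero, every normalizing constant reduces to one, and so does $L_{\{d\}}$. In the expectation of $x_c$ given $x_d$, only the product over the entire path survives, and it gives $\Theta_{cd}x_d$. This has mean zero, which proves (7).

If $T_0$ meets $B$, the left side of (6) is zero by the Markov property of the undirected path $T_0$. By (7), the right side is $\Theta_{ab}\{1+O(\theta)\}\neq0$, a contradiction.

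Otherwise $B\cap T=\{o\}$. Averaging (6) and using the law of total covariance gives

$$\operatorname{Cov}\{\bar E(X_a\mid X_o),\bar E(X_b\mid X_o)\}=0.$$

By (7), this covariance equals $\Theta_{ao}\Theta_{bo}\{1+O(\theta)\}$, again a contradiction. □

The general case follows by induction. The inductive step is a formal analogue of weak transitivity for binary and Gaussian variables (Pearl, 1988).

**Proposition 4.1.** *If $u$ and $v$ are linked in $B$, then $D_uD_vF_B$ is nonzero in every cell.*

*Proof.* We use induction on $|an(B)\setminus B|$. By Lemma 4.1(ii), it suffices to derive a contradiction from $D_uD_vF_B=0$.

If $u$ and $v$ are adjacent, keep only their edge. Then $F_B$ is $\theta_{uv}x_ux_v$ plus a function of at most one of the two variables, a contradiction. By Lemma 4.3, they are also not parents of a common component of $an(B)$. Hence they are linked by a cluster $K$ containing a vertex of $V$. In particular, the case $an(B)=B$ is settled.

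Choose $\tau,q,B',g,w$ as in Lemma 4.2. Since $D_uD_v\log Z_\tau=0$, that lemma gives $D_uD_vg=D_uD_vF_{B'}=0$. By induction, $u$ and $v$ are not linked in $B'$. Therefore $K=K_q$, and both vertices are linked to $q$ in $B'$. By induction again, $D_uw$ and $D_vw$ are nonzero in every cell.

Since $D_uD_vw=0$, we can write $w=w_1+w_2$, where $w_1$ is free of $x_v$, $w_2$ is free of $x_u$, and both are $O(\theta)$. Lemma 4.2(iii) now gives

$$0=D_uD_ve^w=(D_ue^{w_1})(D_ve^{w_2})\qquad(q\in\Delta),$$

$$0=D_uD_v(D_qw+w^2)=2(D_uw)(D_vw)\qquad(q\in\Gamma).$$

In each case both factors on the right are nonzero. This is impossible in an integral domain. □

### 4.3 Nonlinearity in the marginal model

We next show that a nonlinear link produces an interaction of unbounded degree. Again we begin with the parents of one component.

**Lemma 4.4.** *Let $\tau\subseteq an(B)$ be a chain component that contains a discrete vertex and has $pa(\tau)\subseteq B$. If $s,y\in pa(\tau)$ and $y\in\Gamma$, then $D_sF_B$ does not have bounded degree in $x_y$.*

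*Proof.* Let $j\in\tau\cap\Delta$ and $C=pa(\tau)$. Let $Z_\pm$ be the value of $E_{\tau\setminus\{j\}}e^{U_\tau}$ at $x_j=\pm1$, and put $\rho=Z_-/Z_+-1$. Then $Z_\tau=Z_+(1+\pi_j\rho)$, where $Z_+$ and $\rho$ are free of $\pi_j$.

At $x_j=\pm1$ we have $L_{C\cup\{j\}}=L_CZ_\pm/Z_\tau$. Hence

$$1+\rho=\exp(D_jF_{C\cup\{j\}}).$$

Since $\tau$ is connected, every vertex of $C$ is linked to $j$ in $C\cup\{j\}$. By Proposition 4.1, $D_s\rho$ and $D_y\rho$ are nonzero in every cell.

If $j\in B$, then $F_B+\log Z_\tau$ is free of $\pi_j$. In this case put $\eta=0$, so that $\eta\neq\rho$.

If $j\notin B$, put $\eta=\exp(D_jF_{B\cup\{j\}})-1$. By Lemma 4.2(ii) and (4), both $\eta$ and $F_B+\log Z_\tau-\log(1+\pi_j\eta)$ are free of $\pi_j$. A shortest semi-directed path from $j$ to $B$ ends at a vertex $o\notin C$, and $o$ is linked to $j$ in $B\cup\{j\}$. Proposition 4.1 gives $D_o\eta\ne0$, whereas $D_o\rho=0$. So $\eta\ne\rho$ here too.

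In both cases the coefficient of $\pi_j^k$ in $F_B$, for $k\ge1$, is

$$(-1)^{k+1}(\eta^k-\rho^k)/k.$$

By Lemma A.2, no operator $D_y^ND_s$ annihilates all these coefficients. □

**Proposition 4.2.** *If $s\in B$ and $y\in B\cap\Gamma$, possibly equal, are nonlinearly linked in $B$, then $D_sF_B$ does not have bounded degree in $x_y$.*

*Proof.* We use induction on $|an(B)\setminus B|$, for all pairs $(s,y)$ at once. Let $K$ be a non-Gaussian cluster with $s,y\in\partial K$, and suppose that $D_sF_B$ has bounded degree in $x_y$. By Lemma 4.4, $K$ is not a single added vertex. Hence $an(B)\ne B$, and we can choose $\tau,q,B',g,w$ as in Lemma 4.2.

*Step 1: $K=K_q$, and $q$ is continuous.* By Lemma 4.4, either $\tau\subseteq\Gamma$ or one of $s,y$ is not a parent of $\tau$. In either case $D_yD_s\log Z_\tau$ is free of $x$. So for some $N$,

$$D_y^ND_s(F_B+\log Z_\tau)=0. \tag{8}$$

By Lemma 4.2(iii), $D_sg$ has bounded degree in $x_y$, and hence so does $D_sF_{B'}$. By induction, $s$ and $y$ are not nonlinearly linked in $B'$.

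It follows that $K=K_q$. Proposition 4.1 then shows that $D_sw$ and $D_yw$ are nonzero in every cell. It also follows, from Lemma 4.1(i), that $D_yD_sw=0$.

If $q$ were discrete, (8) and Lemma 4.2(iii) would give $D_y^ND_s\{(e^w-1)^k\}=0$ for all $k$. This contradicts Lemma A.2 with $\eta=0$ and $\rho=e^w-1$. Thus $q\in\Gamma$.

*Step 2: the interaction of $y$ and $q$ is bilinear.* We use the following observation twice.

(∗) *Let $r\in\Gamma$. Suppose that $D_sf$ is free of $x_r$ and nonzero in every cell. If $D_s(D_qf+f^2)$ has bounded degree in $x_r$, then so does $f$.*

Indeed, $D_sD_qf$ is free of $x_r$. Also $D_s(f^2)=(D_sf)(2f+c)$, where $c=0$ for $s\in\Gamma$ and $c=x_sD_sf$ for $s\in\Delta$. Applying $D_r^n$ with $n$ large gives $2(D_sf)D_r^nf=0$, which proves (∗).

By (8) and Lemma 4.2(iii), we may apply (∗) with $f=w$ and $r=y$. Thus $w=D_qF_{B'}$ has bounded degree in $x_y$. By induction, $q$ and $y$ are not nonlinearly linked in $B'$. By Lemma 4.1(i), the nonzero series $\beta=D_yw$ is free of $x$. Putting $h=g|_{x_y=0}$, we obtain

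$$g=\beta x_yx_q+h+h_0,\qquad w=\beta x_y+D_qh,$$

where $h_0$ is free of $x_q$.

*Step 3: $w$ has bounded degree in $x_q$.* Write $\mu=\mu_q$, $t=t_q$ and $\Psi(\mu)=\log E_qe^h$. Completing the square gives

$$F_B+\log Z_\tau=h_0+\beta x_y\mu+\tfrac12t\beta^2x_y^2+\Psi(\mu+t\beta x_y).$$

The series $D_sh_0$ has bounded degree in $x_y$, because $D_sg$ does. After increasing $N$, equation (8) therefore yields

$$D_y^ND_s\{\Psi(\mu+t\beta x_y)\}=0. \tag{9}$$

Suppose first that $s=y$. Carry out the differentiation in (9), set $x_y=0$, and cancel the nonzero factor $(t\beta)^{N+1}$. This gives $\partial_\mu^{N+1}\Psi=0$. Setting $t=0$ and using (5) shows that $h$ has bounded degree in $x_q$. Hence so does $w$.

Now suppose that $s\ne y$. The same operations give $\partial_\mu^ND_s\Psi=0$. Put $f=D_qh$. By (5), both $D_sh$ and $D_s(D_qf+f^2)$ have bounded degree in $x_q$. Since $D_sF_{B'}-D_sh$ is free of $x_q$, the series $D_sF_{B'}$ has bounded degree in $x_q$ as well. By induction, $s$ and $q$ are not nonlinearly linked in $B'$. Thus $D_sf=D_sw$ is free of $x$, and it is nonzero by Step 1. Applying (∗) with $r=q$ shows that $f$, and hence $w$, has bounded degree in $x_q$.

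*Step 4: conclusion.* Apply the induction hypothesis to the pair $(q,q)$ in $B'$. Since $w=D_qF_{B'}$ has bounded degree in $x_q$, every cluster of $B'$ with $q$ on its boundary is Gaussian. As $q$ is continuous, Lemma 4.2(i) shows that $K=K_q$ is Gaussian. This contradicts the choice of $K$. □

We can now read from the graph exactly which conditional distributions keep their parametric form.

**Corollary 4.1.** *For $S\subseteq B\subseteq V$, the following statements are equivalent.*

(i) *$S$ is regular in $B$.*

(ii) *The conditional distribution of $X_S$ given $X_{B\setminus S}$ is a regression for every $P\in\mathcal M(\mathcal G)$.*

(iii) *It is a regression for every $P\in\mathcal M_0(\mathcal G)$.*

*Proof.* Proposition 3.1 shows that (i) implies (ii), and (ii) clearly implies (iii).

Under (iii), $\log p(x_B)$ is a sum of admissible terms and a function of $x_{B\setminus S}$. Admissible terms, and the log base density, have degree at most $M$ in each continuous variable. Therefore $D_y^{M+1}D_sF_B=0$ for all $s\in S$ and $y\in B\cap\Gamma$, for all base parameters and all small $\theta$. By Lemma A.1 the same identity holds for the formal series. Proposition 4.2 gives (i). □

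## 5 Marginalization in mixed chain graph models

### 5.1 The main theorem

The preceding results can now be applied block by block.

**Theorem 5.1.** *Let $\mathcal G$ be a chain graph on $V=\Delta\cup\Gamma$, and let $\mathcal H$ be any chain graph on $A\subseteq V$. Fix a dependence chain $\sigma_1,\dots,\sigma_k$ of $\mathcal H$, and put $A_i=\sigma_1\cup\dots\cup\sigma_i$. With clusters and links formed from $\mathcal G$, consider the following conditions.*

(C1) *For every $i$, each vertex of $\sigma_i$ is adjacent in $\mathcal H$ to every vertex to which it is linked in $A_i$.*

(C2) *For every $i$, each cluster of $A_i$ whose boundary meets $\sigma_i$ is Gaussian or has its boundary in $\Delta$.*

*Then:*

(a) *$P_A$ is $\mathcal H$ Markovian for every $\mathcal G$ Markovian $P$ if and only if (C1) holds.*

(b) *$P_A\in\mathcal M(\mathcal H)$ for every $P\in\mathcal M(\mathcal G)$ if and only if (C1) and (C2) hold.*

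*In both parts, if the graphical condition fails, there is a counterexample in $\mathcal M_0(\mathcal G)$.*

*Proof.* (a) Assume (C1), and let $P^*$ be the distribution given for $\mathcal G$ by Theorem 2.1(ii). If $s\in\sigma_i$ and $v\in A_i$ are distinct and non-adjacent in $\mathcal H$, then they are unlinked in $A_i$. They are therefore independent under $P^*$ given the rest of $A_i$. By Theorem 2.1(i), $P_A^*$ is $\mathcal H$ Markovian. By the choice of $P^*$, every separation statement of $\mathcal H$ is then a separation statement of $\mathcal G$. This proves sufficiency for all $\mathcal G$ Markovian distributions, whether or not they have a positive density.

Conversely, suppose that $P_A$ is $\mathcal H$ Markovian for all $P\in\mathcal M_0(\mathcal G)$. For $s$ and $v$ as above, Theorem 2.1(i) and Lemma A.1 give $D_sD_vF_{A_i}=0$. By Proposition 4.1, the two vertices are unlinked in $A_i$. Thus (C1) holds.

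(b) Assume (C1) and (C2), and let $P\in\mathcal M(\mathcal G)$. By Proposition 3.1, the conditional distribution of $X_{\sigma_i}$ given the earlier blocks is a regression. Call its exponent $Q_i$.

Choose a reference level for each discrete variable, and the reference value zero for each continuous one. Expand $Q_i$ in the linearly independent functions

$$m(x_c)\prod_{\delta\in d}1[x_\delta=l_\delta],$$

where each $l_\delta$ is a non-reference level. The functions that occur are admissible for $\sigma_i$. Absorb into the normalizing constant those whose support misses $\sigma_i$.

Let $s\in\sigma_i$ and $v\in A_i$ be distinct and non-adjacent in $\mathcal H$. By part (a) they are independent given the rest of $A_i$. The mixed difference of $Q_i$ in $x_s$ and $x_v$, taken from their reference values, therefore vanishes. This difference is the sum of the terms whose support contains both vertices, so there are no such terms.

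Consequently every term satisfies the support rule for a single chain component of $\mathcal H$ in $\sigma_i$. The regression factorizes over these components, and $P_A\in\mathcal M(\mathcal H)$.

Conversely, suppose that $P_A\in\mathcal M(\mathcal H)$ for all $P\in\mathcal M_0(\mathcal G)$. These marginal distributions are $\mathcal H$ Markovian, so (C1) holds by the proof of (a). Multiplying the regressions of the components in $\sigma_i$ gives a regression of $X_{\sigma_i}$ on the earlier blocks. Corollary 4.1 now gives (C2). □

In particular, whether (C1) holds, and whether both conditions hold, does not depend on the dependence chain chosen. For purely discrete or purely continuous variables (C2) is automatic, and the theorem is close to the known completeness results cited in Section 4.2. The main contribution is part (b) for mixed variables.

### 5.2 Collapsibility

We say that $\mathcal G$ is *collapsible onto $A$* if $\{P_A:P\in\mathcal M(\mathcal G)\}=\mathcal M(\mathcal G_A)$. The next lemma shows that one inclusion always holds. Let $\nu$ denote a product of standard normal and discrete uniform distributions on the relevant variables.

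**Lemma 5.1.** *Let $U\subseteq V$. A distribution $P'$ of $X_U$ belongs to $\mathcal M(\mathcal G_U)$ if and only if $P'\times\nu\in\mathcal M(\mathcal G)$.*

*Proof.* The chain components of $\mathcal G_U$ are the connected pieces of the sets $\tau\cap U$. Multiplying their regressions by the density of $\nu$ on $\tau\setminus U$ gives a regression for $\tau$ that satisfies the support rule.

Conversely, under $P'\times\nu$ the conditional density of $X_\tau$ given the earlier components is the corresponding conditional density under $P'$, multiplied by the density of $\nu$ on $\tau\setminus U$. Fix $x_{V\setminus U}$, outside a null set, in this identity. The terms of $Q_\tau$ remain admissible, and their supports shrink. Those that no longer meet $\tau$ are absorbed into the normalizing constant. Each of the others satisfies the support rule for one piece of $\tau\cap U$. □

Now fix a dependence chain of $\mathcal G$. Let $\sigma_1,\dots,\sigma_k$ be the nonempty intersections of its blocks with $A$. They form a dependence chain of $\mathcal G_A$. Theorem 5.1 and Lemma 5.1 give the following result.

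**Corollary 5.1.** *The marginal distribution $P_A$ is $\mathcal G_A$ Markovian for every $\mathcal G$ Markovian $P$ if and only if, for every $i$ and every cluster $K$ of $A_i$,*

$$\text{each vertex of }\partial K\cap\sigma_i\text{ is adjacent in }\mathcal G\text{ to all other vertices of }\partial K. \tag{10}$$

*The graph $\mathcal G$ is collapsible onto $A$ if and only if, in addition, each such $K$ with $\partial K\cap\sigma_i\ne\emptyset$ is Gaussian or has $\partial K\subseteq\Delta$.*

For an undirected graph we may use a single block, and the added vertices are isolated. The corollary is then the condition of Frydenberg (1990b). In general the answer cannot be found by applying his condition to the moral graph.

**Example 5.1.** Let $u$ and $y$ be continuous, let $j$ be discrete, and take $A=\{y,j\}$. The graphs $u-y-j$ and $u\to y-j$ have the same moral graph and the same conditional independencies. The first is collapsible onto $A$. The second is not, because its cluster $\{u,z_{\{y,j\}}\}$ is non-Gaussian and has boundary $\{y\}$. This happens although $u$ and the only vertex adjacent to it are both continuous.

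We now compare (10) with Theorem 3.1 of Johnson and Hoeting (2003). They call a set $B$ chain simplicial if its boundary is complete in $(\mathcal G_{an(B\cup ch(B))})^m$. Completeness in this moral graph is not enough.

**Example 5.2.** Take the arrows $u\to a$, $u\to b$, $u\to c$, $a\to c$ and $b\to c$. The moral graph is complete, so $\{u\}$ is chain simplicial, whether its boundary is taken in $\mathcal G$ or in the moral graph. The remaining graph $a\to c\leftarrow b$ asserts $X_a\perp X_b$. This fails when $X_a$ and $X_b$ are each a normal variable $X_u$ plus independent noise.

Their theorem becomes correct under the following reading. Take the connected pieces of $A^c=V\setminus A$, and their boundaries, in $(\mathcal G_{an(A^c\cup ch(A^c))})^m$. Require each boundary to be complete in $\mathcal G$ itself.

This version follows from Corollary 5.1. A cluster $K$ of $A_i$ has $K\cap V\subseteq A^c$. If its boundary meets $\sigma_i$, it is not a single $z_\tau$, because $pa(\tau)$ lies in earlier blocks. Every $z_\tau\in K$ therefore belongs to a component with a parent in $A^c$, and the parents of that component are joined in the moral graph above. So $K\cap V$ lies in one piece and $\partial K$ lies in the boundary of that piece, which gives (10).

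Condition (10) is strictly weaker. If $c$ has three mutually non-adjacent parents $a,b,u$ and there are no other vertices, then (10) permits the removal of $u$. Its boundary $\{a,b,c\}$ in the moral graph is not complete in $\mathcal G$.

### 5.3 The smallest collapsible set

When a model is not collapsible onto the variables of interest, one may ask which further variables must be retained. The next result extends the existence and polynomial-time results of Wang et al. (2011) and Heng et al. (2026) to mixed chain graphs. We do not attempt to match the running times available in those special cases.

**Proposition 5.1.** *Let $\mathcal G$ have $n$ vertices and $m$ edges. Collapsibility onto a given set can be tested in $O(n(n+m))$ time. Every $R\subseteq V$ lies in a unique smallest set onto which $\mathcal G$ is collapsible, and this set can be found with $O(n^2)$ tests.*

*Proof.* Each graph $\mathcal G^+(A_i)$ has at most $2n$ vertices and $2m$ edges. Its clusters, their types and their boundaries can be found in linear time. For each $s\in\sigma_i$, one scan of the boundaries containing $s$ checks the conditions of Corollary 5.1. This gives the first bound.

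We use two properties of collapsibility.

1. If $\mathcal G$ is collapsible onto $C$, and $\mathcal G_C$ onto $A$, then $\mathcal G$ is collapsible onto $A$.
2. If $\mathcal G$ is collapsible onto $C$, then $\mathcal G_U$ is collapsible onto $C\cap U$ for every $U\subseteq V$.

The first is immediate. For the second, let $P'\in\mathcal M(\mathcal G_U)$. Then $P'\times\nu\in\mathcal M(\mathcal G)$, so $P'_{C\cap U}\times\nu\in\mathcal M(\mathcal G_C)$. Lemma 5.1 gives $P'_{C\cap U}\in\mathcal M(\mathcal G_{C\cap U})$.

Start with $A=R$, and stop if $\mathcal G$ is collapsible onto $A$. Otherwise put $U=V$. Examine each $v\in V\setminus A$ in turn, and delete it from $U$ if $\mathcal G_{U\setminus\{v\}}$ is not collapsible onto $A$. At the end $\mathcal G_U$ is not collapsible onto $A$, so $U\ne A$. By property 2, $\mathcal G_{U'}$ is collapsible onto $A$ whenever $A\subseteq U'\subsetneq U$.

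Suppose that $\mathcal G$ is collapsible onto some $C\supseteq A$. Then $\mathcal G_U$ is collapsible onto $C\cap U$. If $C\cap U\ne U$, property 1 would make $\mathcal G_U$ collapsible onto $A$. Hence $U\subseteq C$.

Replace $A$ by $U$ and repeat. After at most $n$ rounds we reach a collapsible set that lies in every collapsible set containing $R$. □

The same result holds if only the Markov property is to be preserved. To see this, mark every vertex as continuous, so that (C2) is automatic.

## 6 Random effects discrete regression

We return to the application that motivated Johnson and Hoeting (2003). Let $\mathcal G$ have a dependence chain $(C,\Phi)$, where $C$ is a set of mixed covariates and $\Phi$ is a set of discrete responses. Use the DR rule. Let $\mathcal F$ be a family of nonempty complete subsets of $\Phi$, closed under taking nonempty subsets, and let $\Phi_0$ be its union.

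A *random effects discrete regression* (REDR) distribution is obtained from a member of $\mathcal M(\mathcal G)$ by adding $\sum_{f\in\mathcal F}\epsilon_f(x_f)$ to the exponent of the response regression and renormalizing that regression. Here $\epsilon_f(x_f)=0$ if some coordinate of $x_f$ is at its reference level. The other values form a centered normal vector with positive definite covariance matrix $\Sigma_f$. These vectors are independent of each other and of the covariates.

Johnson and Hoeting include all complete sets, so that $\Phi_0=\Phi$. They call the graph *preservative* if each response component is complete and all its members have the same covariate parents. Their Proposition 6.2 states that the marginal distribution is then $\mathcal G$ Markovian. Part (a) below confirms this statement, proves its converse, and allows random effects on only some of the responses.

**Proposition 6.1.**

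(a) *All REDR distributions have a $\mathcal G$ Markovian marginal distribution on $C\cup\Phi$ if and only if, for each response component $\tau$, every vertex of $\tau\cap\Phi_0$ is adjacent to all other vertices of $\tau\cup pa(\tau)$.*

(b) *All these marginal distributions belong to $\mathcal M(\mathcal G)$ if and only if, in addition, no response component meeting $\Phi_0$ has a continuous covariate as a parent.*

*Proof.* Extend $\mathcal G$ by one complete continuous component for each $\epsilon_f$, with an arrow from each of its coordinates to each vertex of $f$. Every REDR distribution belongs to the model of this extended graph. Apply Theorem 5.1 to it, with target graph $\mathcal G$ and blocks $C,\Phi$.

The first block imposes no condition. For the second block, the clusters whose boundaries meet $\Phi$ correspond to the response components $\tau$ that meet $\Phi_0$. Such a cluster consists of $z_\tau$ and the random effects acting on $\tau$. It is non-Gaussian, and its boundary is $(\tau\cap\Phi_0)\cup pa(\tau)$, with parents taken in $\mathcal G$. Thus (C1) and (C2) are the stated conditions, which proves sufficiency.

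For necessity, extend $\mathcal G$ instead by one scalar continuous parent for each vertex of $\Phi_0$. The clusters have the same types and boundaries as before. If the relevant condition fails, Theorem 5.1 supplies a counterexample in the pairwise model of this graph.

In that distribution each added variable acts as a normal random main effect, whose mean can be moved into the fixed effects. Its marginal distribution is therefore of REDR form, except that the matrices $\Sigma_f$ may be singular. Replace them by $\Sigma_f+n^{-1}I$, keeping all other parameters fixed. The response probabilities are bounded continuous functions of the random effects. Hence the resulting probabilities $p_n(x_\Phi\mid x_C)$ converge pointwise to the positive probabilities of the counterexample.

With the covariate distribution fixed, both properties in question pass to such limits. By Theorem 2.1(i), the Markov property amounts to the vanishing of certain mixed differences of $\log p_n(x_\Phi\mid x_C)$. Membership of $\mathcal M(\mathcal G)$ means that the log odds against a reference cell lie in a fixed finite-dimensional space of functions. The relevant property must therefore fail for some finite $n$. □

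## 7 Conclusions

We have given necessary and sufficient conditions for the marginal distributions of a mixed chain graph model to lie in the model of a prescribed chain graph. One condition preserves conditional independence, and the other preserves the form of the regressions. Both can be checked in polynomial time. For random effects models, they show that preservative graphs are the only ones that always retain their independence structure when every response has a random effect. Even these graphs lose the DR form if a continuous covariate acts on a response.

The results concern whole models, so a particular distribution may have a simple margin although the conditions fail. We have also not addressed whether maximum likelihood estimation commutes with marginalization, which is a separate property once arrows are present (Xie and Geng, 2009).

## References

Asmussen, S. and Edwards, D. (1983). Collapsibility and response variables in contingency tables. *Biometrika*, 70:567–578.

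Didelez, V. and Edwards, D. (2004). Collapsibility of graphical CG-regression models. *Scandinavian Journal of Statistics*, 31:535–551.

Frey, B. J. (2003). Extending factor graphs so as to unify directed and undirected graphical models. *Uncertainty in Artificial Intelligence, Proceedings*, 19:257–264.

Frydenberg, M. (1990a). The chain graph Markov property. *Scandinavian Journal of Statistics*, 17:333–353.

Frydenberg, M. (1990b). Marginalization and collapsibility in graphical interaction models. *The Annals of Statistics*, 18:790–805.

Heng, P., Sun, Y., and Guo, J. (2026). Structural dimension reduction in Bayesian networks. arXiv:2601.08236.

Johnson, D. S. and Hoeting, J. A. (2003). Random effects graphical models for multiple site sampling. Manuscript, December 23, 2003.

Lauritzen, S. L. (1996). *Graphical Models*. Clarendon Press, Oxford.

Lauritzen, S. L. and Wermuth, N. (1989). Graphical models for associations between variables, some of which are qualitative and some quantitative. *The Annals of Statistics*, 17:31–57.

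Lee, J. D. and Hastie, T. J. (2015). Learning the structure of mixed graphical models. *Journal of Computational and Graphical Statistics*, 24:230–253.

Liu, B. and Guo, J. (2013). Collapsibility of conditional graphical models. *Scandinavian Journal of Statistics*, 40:191–203.

Meek, C. and Sadeghi, K. (2026). Characterizing and identifying separable graphical models. arXiv:2607.01057.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, San Mateo.

Peña, J. M. (2011). Faithfulness in chain graphs: The Gaussian case. *Artificial Intelligence and Statistics, Proceedings*, 14. arXiv:1008.2277.

Sadeghi, K. (2016). Marginalization and conditioning for LWF chain graphs. *The Annals of Statistics*, 44:1792–1816.

Studený, M. and Bouckaert, R. R. (1998). On chain graph models for description of conditional independence structures. *The Annals of Statistics*, 26:1434–1495.

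Wang, X., Guo, J., and He, X. (2011). Finding the minimal set for collapsible graphical models. *Proceedings of the American Mathematical Society*, 139:361–373.

Xie, X. and Geng, Z. (2009). Collapsibility for directed acyclic graphs. *Scandinavian Journal of Statistics*, 36:185–203.

Xie, X., Guo, J., and He, S. (2025). Collapsibility of the conditional models of CG-graphical models. *Scandinavian Journal of Statistics*.

## A Appendix: Two lemmas on formal series

The first lemma justifies the passage from distributions to formal series.

**Lemma A.1.** *Fix the base parameters. For each $k$ there is a neighborhood of $\theta=0$ on which $F_B$ is $k$ times continuously differentiable in $\theta$ and the continuous coordinates of $x_B$. Its Taylor series in $\theta$ is obtained by carrying out (3) formally, with expectations taken coefficientwise. If a product of operators $D_v$ annihilates $F_B$ for all base parameters and all sufficiently small $\theta$, then it annihilates the formal series.*

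*Proof.* We have $|U_\tau|\le c|\theta|(1+|x|^2)$. For small $\theta$, we may therefore differentiate $Z_\tau$ under the expectation. Jensen's inequality gives

$$Z_\tau\ge\exp(E_\tau U_\tau)\ge\exp\{-c'|\theta|(1+|x|^2)\}.$$

It follows that each derivative of $L$ of order at most $k$ is bounded by a polynomial in $|x|$ times $\exp\{c_k|\theta|(1+|x|^2)\}$. For small $\theta$ this bound is integrable under the base distribution, locally uniformly in $x_B$. We may thus differentiate under $E_{V\setminus B}$. Since $L_B>0$, the first two statements follow.

Each Taylor coefficient is, in each cell, a polynomial in the continuous variables and the base parameters. A polynomial that vanishes on a nonempty open set is zero, which gives the last statement. □

The second lemma rules out cancellation between a sum over a discrete variable and a normalizing constant.

**Lemma A.2.** *Let $y\in\Gamma$ and $s\in V$, possibly equal. Let $\eta\ne\rho$ be series such that $D_s\rho$ and $D_y\rho$ are nonzero in every cell. Then there is no $N$ such that $D_y^ND_s(\eta^k-\rho^k)=0$ for all $k\ge1$.*

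*Proof.* We work in the field of fractions of $\mathcal R$, which has characteristic zero. Over such a field, the sequences $(k^jc^k)_{k\ge1}$, for distinct pairs $(j,c)$ with $j\ge0$ and $c\ne0$, are linearly independent. This is the standard independence of the basic solutions of a linear recurrence.

For $c\ne0$, repeated differentiation shows that $D_y^N(c^k)$ is $c^k$ times a polynomial in $k$ of degree at most $N$. The coefficient of $k^N$ is $(D_yc/c)^N$. If $s\in\Gamma$, then $D_y^ND_s(c^k)$ has the same form with degree at most $N+1$, and the coefficient of $k^{N+1}$ is $(D_yc/c)^N(D_sc/c)$.

Suppose that the identities hold, and fix a cell in which $\eta\ne\rho$. In this cell $\rho\ne0$, because $D_y\rho\ne0$.

If $s\in\Gamma$, the coefficient of $k^{N+1}\rho^k$ in $D_y^ND_s(\rho^k-\eta^k)$ is nonzero. This contradicts linear independence.

If $s\in\Delta$, let $\tilde\eta$ and $\tilde\rho$ be the values in the cell obtained by reversing $x_s$. The identities become

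$$D_y^N(\rho^k+\tilde\eta^k-\eta^k-\tilde\rho^k)=0\qquad(k\ge1).$$

Here $\rho\ne\eta$ by the choice of cell, and $\rho\ne\tilde\rho$ because $D_s\rho\ne0$. The coefficient of $k^N\rho^k$ is therefore $(D_y\rho/\rho)^N$ if $\tilde\eta\ne\rho$, and twice this if $\tilde\eta=\rho$. It is nonzero in both cases, which again contradicts linear independence. □
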